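# How Many Generations Does Exploration Need? Optimal Rates for Alignment with a Sampling Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Mhammedi and Rohatgi (2025) showed that a linear softmax policy can be aligned with a number of reward queries independent of the base model's coverage $C$, at the price of drawing many samples from that model. For dimension $d$, regularization $\beta$, accuracy $\varepsilon\le\beta$ and rewards in $[0,1]$, their algorithm uses $\widetilde O(d^2/(\beta\varepsilon))$ rewards and $\widetilde O(Cd^4/(\beta^4\varepsilon^2))$ samples. They asked whether the second bound can be improved. We determine the optimal rates.

1. *An optimal algorithm.* For constant failure probability, a polynomial-time algorithm uses $O(d/(\beta\varepsilon))$ rewards, $O(d/\varepsilon)$ prompts and $O(Cd/\varepsilon)$ samples. We also treat every accuracy and every limit on the number of rewards per prompt.
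2. *Matching lower bounds.* All three rates are optimal up to absolute constants. When $d\gtrsim\log C$, even sampling from arbitrary policies in the class saves at most a factor $O(\log C)$.
3. *Learning without a coverage assumption.* For any input $C$, the algorithm competes with the best policy whose coverage coefficient is at most $C$.

## 1 Introduction

Reinforcement learning with a language model consumes prompts, generations from the base model, and reward evaluations. Rewards are often the most expensive of the three, so it is natural to generate many responses and score only the informative ones.

Foster, Mhammedi and Rohatgi (2025), henceforth FMR, formalized this tradeoff. Their main algorithm, SpannerSampling, pays for poor coverage only in generations, and they proved that some such payment is unavoidable. Their upper and lower bounds on generations differ by a large polynomial, however. This leaves the following question.

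> *How many rewards, prompts and generations does alignment require, and can one efficient algorithm minimize all three?*

### 1.1 Background: Online Alignment with Linear Softmax Policies

Let $\mathcal X$ and $\mathcal Y$ be countable sets of prompts and responses. Let $\rho$ be a prompt distribution, $\pi_{\rm ref}$ a base policy, and $r^\star:\mathcal X\times\mathcal Y\to[0,R]$ a mean reward. The objective is
$$J_\beta(\pi)=\mathbb E_{x\sim\rho}\Big[\mathbb E_{y\sim\pi(\cdot|x)}r^\star(x,y)-\beta\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big)\Big].$$
Its maximizer is $\pi^\star_\beta\propto\pi_{\rm ref}\,e^{r^\star/\beta}$. A policy is *$\varepsilon$-optimal* if its value is at least $J_\beta(\pi^\star_\beta)-\varepsilon$. The *coverage coefficient* $C_{\rm cov}(\pi)$ is the least $M$ such that $\pi\le M\pi_{\rm ref}$ pointwise.

Given features $\phi(x,y)\in\mathbb R^d$, define $\pi_\theta\propto\pi_{\rm ref}\,e^{\langle\theta,\phi\rangle/\beta}$ and $\varphi(x,y,y')=\phi(x,y)-\phi(x,y')$. We use the assumptions of FMR, including their normalization $0<\beta\le R\le B$.

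**Assumption 1.1.** We have $\|\phi\|\le1$. The parameter set $\Theta$ is convex, contains $0$, and lies in the Euclidean ball of radius $B$. For some $\theta^\star\in\Theta$ we have $\pi^\star_\beta=\pi_{\theta^\star}$. Equivalently, for all $y,y'$ in the support of $\pi_{\rm ref}(\cdot|x)$,
$$r^\star(x,y)-r^\star(x,y')=\langle\theta^\star,\varphi(x,y,y')\rangle .$$

### 1.2 Contributions

Let $C\ge2$ bound the coverage coefficient of $\pi_\beta^\star$, and let $N\in\{2,3,\dots,\infty\}$ be the number of reward queries allowed per prompt. Our rates are expressed through
$$D=\min\{d,\log_2C\},\qquad n_\star=\frac{dR^2}{\varepsilon\max\{\beta,\varepsilon/D\}},\qquad m_\star=\frac{dR}{\varepsilon}+\frac{n_\star}{N}.$$
In particular, $n_\star\le dR^2/(\beta\varepsilon)$ for every $C$. The table gives the comparison for $R=1$ and $\varepsilon\le\beta$, omitting logarithms.

| | Rewards | Prompts | Base model samples |
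|---|---|---|---|
| FMR, Theorem 3.1 ($N=2$) | $d^2/(\beta\varepsilon)$ | $d^2/(\beta^3\varepsilon)$ | $Cd^4/(\beta^4\varepsilon^2)$ |
| Our upper and lower bounds, $N=2$ | $d/(\beta\varepsilon)$ | $d/(\beta\varepsilon)$ | $Cd/(\beta\varepsilon)$ |
| Our upper and lower bounds, $N\ge1/\beta$ | $d/(\beta\varepsilon)$ | $d/\varepsilon$ | $Cd/\varepsilon$ |

**Lower bounds (Section 2).** The sampling lower bound of FMR is of order at most $C$. We show that the costs of coverage, dimension and accuracy multiply.

**An optimal algorithm (Section 3).** Our algorithm improves all three bounds in FMR's main theorem, already for $N=2$. Its reward complexity is linear in $d$, with no burn-in term, for arbitrarily large response spaces. To our knowledge, this is new even without computational constraints. Unlike those of FMR, our bounds stay finite as $\beta\to0$.

Appendix A discusses related work and the origins of our techniques.

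### 1.3 Notation

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide only absolute constants, while $\widetilde O$ also hides logarithms. We write $\|v\|_A^2=v^\top Av$ and $\psi(z)=e^z-1-z\ge0$. Running times count real arithmetic operations and evaluations of elementary functions.

## 2 Sampling Oracle Framework and Lower Bounds

### 2.1 Sampling Oracle Framework

We work in the framework of FMR. The learner knows $\mathcal X,\mathcal Y,\Theta$ and the numerical parameters, but not $\pi_{\rm ref}$, $\phi$ or $r^\star$. It has three budgets.

- It receives at most $T_{\rm prompt}$ independent prompts from $\rho$.
- It makes at most $T_{\rm data}$ reward queries, with at most $N$ for each prompt received. A query $(x,y)$ returns a fresh random reward in $[0,R]$ with mean $r^\star(x,y)$.
- It makes at most $T_{\rm comp}$ sampling queries. Given $x$, the *weak oracle* returns $y\sim\pi_{\rm ref}(\cdot|x)$ and $\phi(x,y)$. The *strong oracle* does the same for $\pi_\theta$, for any requested $\theta\in\Theta$.

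Queries may be adaptive, and prompts may be revisited. The budgets are finite and may not depend on $|\mathcal X|$ or $|\mathcal Y|$. As in FMR, the returned policy may itself call the sampling oracle, and this generation cost is reported separately.

### 2.2 Coverage, Dimension and Accuracy Multiply

**Theorem 2.1 (Lower bounds).** *Let $d\ge2$, $2\le C\le e^{R/(2\beta)}$, $\varepsilon\le R/2000$ and $B\ge dR$. Suppose an algorithm returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every instance satisfying Assumption 1.1 and $C_{\rm cov}(\pi^\star_\beta)\le C$. Then the following hold, even if the returned policy has unlimited access to $\pi_{\rm ref}$ and $\phi$.*

1. *With either oracle, $T_{\rm data}\gtrsim n_\star$ and $T_{\rm prompt}\gtrsim m_\star$.*
2. *With the weak oracle,*
$$T_{\rm comp}\gtrsim C\left(\frac{dR}{\varepsilon}+\frac{dR^2}{N\varepsilon\max\{\beta,\varepsilon\}}\right).$$
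3. *With the strong oracle, if $d\ge21\log C$, then $T_{\rm comp}\gtrsim CdR/(\varepsilon\log C)$.*

The bound in part 2 has order $Cm_\star$ whenever $\varepsilon\le\beta$ or $N\ge R/\beta$, and it always has order at least $Cm_\star/D$. An exponential restriction on $C$ is necessary, since $C_{\rm cov}(\pi_\beta^\star)\le e^{R/\beta}$ on every instance.

The term $CdR/\varepsilon$ arises as follows. A fraction of order $\varepsilon/R$ of the prompts is important, and these prompts fall into about $d$ types. Each important prompt has two rare responses, and its type determines which is better. Until a rare response appears, the prompt looks like any other. Each discovery therefore costs about $CR/\varepsilon$ samples, and a constant fraction of the types must be discovered. The proof is in Appendix C.

## 3 Optimal Online Alignment via Inference-Time Design

### 3.1 Algorithm: SlateDesign

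Let $K=\lceil C\rceil$. A *slate* consists of a prompt $x\sim\rho$ and independent responses $y_0,\dots,y_K\sim\pi_{\rm ref}(\cdot|x)$. We identify it with the set $V=\{\varphi(x,y_i,y_0):1\le i\le K\}$, remembering the pair of responses behind each vector.

For absolute constants $c_0\le1\le c_2$ fixed in the proof, set
$$L=\log\frac8\delta,\qquad \iota=\log\frac{2dLB}{\varepsilon},\qquad \gamma=\max\Big\{\beta,\frac{c_0\varepsilon}{D}\Big\},\qquad \kappa=\min\Big\{\Big\lfloor \frac N2\Big\rfloor,\Big\lceil\frac{LR}\gamma\Big\rceil\Big\},$$
$$\lambda=\frac{R^2}{\kappa B^2},\qquad \Lambda=\max\Big\{R,\frac{LR^2}{\kappa\gamma}\Big\},\qquad m=\Big\lceil\frac{c_2\Lambda(d\iota+L)}{\varepsilon}\Big\rceil .$$

**Algorithm 1 (SlateDesign).**

1. *Design.* Set $\Sigma_0=\lambda I$. For $t=1,\dots,m$, draw a slate $V_t$, choose $v_t\in\arg\max_{v\in V_t}\|v\|_{\Sigma_{t-1}^{-1}}$, and set $\Sigma_t=\Sigma_{t-1}+v_tv_t^\top$.
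2. *Regression.* Query each of the two responses behind $v_t$ exactly $\kappa$ times. Let $\hat r_t$ be the difference of their average rewards. Set $\Sigma=\lambda I+\sum_tv_tv_t^\top$ and $\hat\theta=\Sigma^{-1}\sum_t\hat r_tv_t$.
3. *Penalized score.* Define
$$\omega(v)=R\sqrt{L/\kappa}\,\|v\|_{\Sigma^{-1}},\qquad f(v)=\mathrm{clip}_{[-R,R]}\Big(\langle\hat\theta,v\rangle-\omega(v)-\frac{\omega(v)^2}{\gamma}\Big).$$
4. *Output.* On a prompt $x$, the policy $\hat\pi$ draws $y'\sim\pi_{\rm ref}(\cdot|x)$ and runs Algorithm 2 with $\nu=\pi_{\rm ref}(\cdot|x)$ and $g=f(\varphi(x,\cdot,y'))$.

**Algorithm 2 (CappedSampler).** Let $G=\lceil12C\log(48R/\varepsilon)\rceil$.

1. Draw $y_1,\dots,y_G\sim\nu$ and find $\hat\tau$ such that $\frac1G\sum_i\min\{1,e^{(g(y_i)-\hat\tau)/\beta}\}=\frac1{2C}$.
2. For at most $G$ trials, draw a fresh $y\sim\nu$ and return it with probability $\min\{1,e^{(g(y)-\hat\tau)/\beta}\}$.
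3. If every trial fails, return a fresh sample from $\nu$.

The equation for $\hat\tau$ is piecewise linear in $e^{-\hat\tau/\beta}$, so it can be solved by sorting. The reward queries do not depend on earlier rewards. They can be made as the prompts arrive, or in one batch.

### 3.2 Guarantees for SlateDesign

**Theorem 3.1 (Main guarantee).** *Suppose Assumption 1.1 holds. Let $C\ge2$, $N\ge2$, $\varepsilon\in(0,R]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns a policy satisfying*
$$J_\beta(\hat\pi)\ge\max_{\pi:\,C_{\rm cov}(\pi)\le C}J_\beta(\pi)-\varepsilon. \tag{1}$$
*It uses only the weak oracle. With $\ell=L(\iota+L/d)$, its budgets satisfy*
$$T_{\rm data}\lesssim\ell\,n_\star,\qquad T_{\rm prompt}\lesssim\ell\,m_\star,\qquad T_{\rm comp}\lesssim\ell\,Cm_\star .$$
*Training takes time $O(d^2T_{\rm comp}+T_{\rm data})$. Generating a response from $\hat\pi$ takes $O(C\log(2R/\varepsilon))$ weak oracle queries.*

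If $C_{\rm cov}(\pi_\beta^\star)\le C$, then (1) says that $\hat\pi$ is $\varepsilon$-optimal. The logarithmic factor $\ell$ depends on neither $C$ nor $\beta$. For constant $\delta$, it can be removed by choosing the design after all slates have been drawn.

**Theorem 3.2 (Removing the logarithms).** *Let $\delta=1/4$. Step 1 of Algorithm 1 can be replaced so that (1) holds with probability at least $3/4$, with the same generation cost, and*
$$T_{\rm data}\lesssim n_\star,\qquad T_{\rm prompt}\lesssim m_\star,\qquad T_{\rm comp}\lesssim Cm_\star .$$
*For $N=\infty$, the resulting algorithm runs in time $\mathrm{poly}(d,C,R/\varepsilon,\log(2B/R))$.*

For finite $N$, Theorem 3.2 uses exhaustive search and bounds only the number of queries. In the parameter range of Theorem 2.1, the minimax reward and prompt complexities are thus $n_\star$ and $m_\star$ up to absolute constants. The minimax weak-oracle sampling complexity is $Cm_\star$ up to absolute constants whenever $\varepsilon\le\beta$ or $N\ge R/\beta$.

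**Analysis techniques.** The saving in samples comes from the slates. The largest uncertainty among $\lceil C\rceil$ base model samples dominates, in expectation and up to a factor of two, the mean uncertainty under *every* policy with coverage at most $C$ (Lemma D.4). So $O(C)$ samples per prompt suffice at every accuracy.

The saving in rewards comes from avoiding a confidence ellipsoid, whose squared radius costs a second factor of $d$. When $\gamma=\beta$, we bound the regret by $O(\beta\,\mathbb E\psi(z))$. Here $z$ is the error of the score multiplied by $2/\beta$, and the expectation is under a fixed comparator policy (Lemma D.3). The quadratic penalty cancels the moment generating function of the regression noise. This controls $\psi(z)$ one response at a time, even where the error is much larger than $\beta$.

Finally, the softmax policy of the learned score may have poor coverage. CappedSampler instead optimizes that score subject to a coverage constraint (Lemma D.1), which keeps generation cheap for any score.

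## 4 Discussion

Our results give the optimal query costs for linear softmax alignment, apart from the gaps below.

**Remaining gaps.** When $\varepsilon>\beta$ and $N$ is small, our weak-oracle sampling bounds differ by a factor of at most $D\le\log_2C$. Our strong-oracle lower bound uses many prompts and a truncated cone for $\Theta$, whereas that of FMR uses one prompt and the unit ball. We do not determine the optimal rate in their special case.

**Richer models.** Lemmas D.1–D.4 do not use linearity. They may help with nonlinear policies or with the multi-turn setting of FMR, neither of which we address.

## Appendix A. Additional Related Work

**Fast rates under KL regularization.** Take $R=1$. The bound of Zhao et al. (2025) scales with the product of eluder dimension and log-covering number, which gives $\widetilde O(d^2/(\beta\varepsilon))$ in the linear case. Wang et al. (2026) remove the eluder dimension at the price of a factor $e^{2/\beta}$. The guarantees of Zhao et al. (2024), and those of Huang et al. (2026) for unregularized policy optimization, pay for coverage in reward queries. Kim et al. (2026) remove coverage from the preference query bound through a precomputed optimal design.

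Reward lower bounds of order $d/(\beta\varepsilon)$ for small $\varepsilon$ are known (Zhao et al., 2024; Ji et al., 2026). What Theorem 2.1 adds is the full dependence on $(C,\beta,\varepsilon)$ and the bounds on prompts and samples. Its proof uses Assouad's method.

**Origins of the techniques.** Relative features, filtering base model samples by elliptical uncertainty, and generating by rejection sampling all come from FMR, as does hiding a response behind a random feature direction. Reward-independent designs for random action sets were developed by Ruan et al. (2021) and Zanette et al. (2021), and Step 1 uses the greedy rule of the latter. Lemma D.7 adapts the classical leave-one-out argument for leverage scores (e.g., Forster and Warmuth, 2002).

Corrections quadratic in the uncertainty appear as exploration bonuses in O'Donoghue (2021) and Lee and Oh (2025). Ours is a pessimistic counterpart. Rejection sampling with capped acceptance probabilities is studied by Block and Polyanskiy (2023) and Verine et al. (2024). Huang et al. (2025) calibrate an inference-time sampler from base model samples in a similar way.

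## Appendix B. Technical Tools

We use the following known facts.

**(T1) Change of measure.** For bounded $h$, $\mathbb E_Ph\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^h$. Also,
$$J_\beta(\pi^\star_\beta)-J_\beta(\pi)=\beta\,\mathbb E_x\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_\beta^\star(\cdot|x)\big).$$

**(T2) Concentration.** If $Z\in[0,R]$, then $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2R^2/8}$. If $\bar Z$ is the average of $G$ independent $[0,1]$-valued variables with mean $a$, then $\mathbb P(\bar Z\le a/2)\le e^{-Ga/8}$ and $\mathbb P(\bar Z\ge2a)\le e^{-Ga/3}$.

**(T3) Elliptic potential** (Lattimore and Szepesvári, 2020, Lemma 19.4). If $\|v_t\|\le2$ and $\Sigma_t=\lambda I+\sum_{i\le t}v_iv_i^\top$, then
$$\sum_{t\le m}\min\{1,\|v_t\|^2_{\Sigma_{t-1}^{-1}}\}\le2d\log\Big(1+\frac{4m}{\lambda d}\Big).$$

**(T4) Sparsification** (Batson et al., 2012). Given finitely many $w_i\in\mathbb R^n$, one can compute in polynomial time weights $s_i\ge0$, at most $4n$ of them nonzero, such that
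$$\sum_i w_iw_i^\top\preceq\sum_i s_iw_iw_i^\top\preceq9\sum_i w_iw_i^\top .$$

## Appendix C. Proofs from Section 2

### C.1 A Family of Hard Instances

Fix positive integers $k\le\log_2C$ and $S$ with $1+Sk\le d$. Fix $q\in(0,1]$ and $0<\mu\le R/(4k)$, and put $p=2^k/C\le1$. Let $\mathcal X=[X]$ with $\rho$ uniform, and let $\mathcal Y=\{0\}\cup[X]$. Throughout, $o(1)$ refers to $X\to\infty$ with all other parameters and the budgets fixed.

**Layout.** Each prompt independently receives a type $s(x)$. The type equals each $s\in[S]$ with probability $q/S$, and equals $0$ otherwise. Each prompt also receives an independent uniformly random injection $a\mapsto y_x(a)$ from $\{\pm1\}^k$ to $[X]$. We call these choices the *layout*. When $s(x)\neq0$, the pairs $(x,y_x(a))$ are called *informative*.

**Base policy and rewards.** The base policy gives probability $1/C$ to each informative response and puts the remaining mass on $0$. Draw signs $\sigma\in\{\pm1\}^{S\times k}$ uniformly and independently of the layout. On informative pairs, set
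$$r^\star(x,y_x(a))=R/2+\mu\langle\sigma_{s(x)},a\rangle\in[R/4,3R/4].$$
All other pairs have reward $0$. Observed rewards take values in $\{0,R\}$. The ratio $\pi^\star_\beta/\pi_{\rm ref}$ is at most $C$ on informative responses and at most $1$ at the response $0$, so $C_{\rm cov}(\pi_\beta^\star)\le C$.

**Features.** An informative pair has feature $(1,e_{s(x)}\otimes a)/\sqrt{k+1}$, padded with zeros. All other features vanish. The reward is linear with parameter $\theta^\star=\sqrt{k+1}\,(R/2,\mu\sigma)$, and $\|\theta^\star\|\le dR$. Hence Assumption 1.1 holds with $\Theta$ the ball of radius $B$.

Let $n_s$ be the number of reward queries at informative pairs of type $s$. The next lemma uses nothing about the features except that the layout determines them.

**Lemma C.1.** *Suppose $qk\min\{\mu,\mu^2/\beta\}\ge48\varepsilon$. For large $X$, any algorithm as in Theorem 2.1 satisfies, on this random instance,*
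$$\sum_s\mathbb P(n_s\ge1)\ge\frac S4,\qquad \sum_s\mathbb En_s\ge\frac{3SR^2}{512\mu^2}. \tag{2}$$

**Proof.** *Regret controls sign errors.* Fix a prompt $x$ of type $s\ne0$, and write $\alpha=\mu/\beta$ and $\chi=\cosh\alpha$. The policy $\pi_\beta^\star(\cdot|x)$ is proportional to the weights $2^{-k}e^{\alpha\langle\sigma_s,a\rangle}$ on $y_x(a)$ and
$$w=\frac{1-p}{p}\,e^{-R/(2\beta)}\le1$$
on $0$. Let $\hat\sigma_j(x)$ be the sign of $\sum_a\hat\pi(y_x(a)|x)\,a_j$, with ties resolved as $+1$. Let $I_x=\{j:\hat\sigma_j(x)\ne\sigma_{s,j}\}$.

Define $h(y_x(a))=-\alpha\sum_{j\in I_x}\sigma_{s,j}a_j$, and $h=0$ elsewhere. Then $\mathbb E_{\hat\pi}h\ge0$, so (T1) gives
$$\mathrm{KL}\big(\hat\pi(\cdot|x)\|\pi^\star_\beta(\cdot|x)\big)\ge\log\frac{w+\chi^k}{w+\chi^{k-|I_x|}}\ge\frac{|I_x|}2\log\chi\ge\frac{|I_x|}6\min\{\alpha,\alpha^2\}.$$
The second inequality holds because $t\mapsto\log(w+\chi^t)$ has derivative at least $\frac12\log\chi$ for $t\ge0$. The third is $\log\cosh\alpha\ge\frac13\min\{\alpha,\alpha^2\}$.

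Put $W=X^{-1}\sum_{x:s(x)\ne0}|I_x|$. By the hypothesis on $\mu$, an $\varepsilon$-optimal policy has $W\le qk/8$. We always have $W\le k\sum_{s\in[S]}\hat q_s$, where $\hat q_s$ is the fraction of prompts of type $s$. Since $\mathbb E|\hat q_s-q/S|=o(1)$,
$$\mathbb EW\le\Big(\frac18+\frac14\cdot\frac78\Big)qk+o(1)=\frac{11}{32}qk+o(1).$$

*Testing.* Given the layout, let $P_\sigma$ be the law of the transcript, including the algorithm's internal randomness. Let $\mathrm{tv}_{s,j}$ be its total variation distance from the law obtained by flipping $\sigma_{s,j}$. Let $\overline{\rm tv}$ be the average of $\mathbb E\,\mathrm{tv}_{s,j}$ over $(s,j)$.

The estimate $\hat\sigma_j(x)$ is a function of the transcript and the layout. Its error probability, averaged over the two values of $\sigma_{s,j}$, is therefore at least $(1-\mathrm{tv}_{s,j})/2$. Thus $\mathbb EW\ge\frac{qk}2(1-\overline{\rm tv})-o(1)$. Comparing the two bounds gives $\overline{\rm tv}\ge5/16-o(1)\ge1/4$.

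Flipping $\sigma_{s,j}$ affects only the reward queries counted by $n_s$. Hence $\mathrm{tv}_{s,j}\le P_\sigma(n_s\ge1)$, which gives the first claim. Each such query contributes KL divergence at most $(2\mu/R)^2/(3/16)$. The chain rule and Pinsker's inequality give
$$\mathrm{tv}_{s,j}^2\le\frac{32\mu^2}{3R^2}\,\mathbb E_{P_\sigma}n_s .$$
Averaging and applying Jensen's inequality gives the second claim. ∎

### C.2 Proof of Theorem 2.1

**Small reward gaps on all prompts.** For an integer $1\le k\le\min\{d-1,\log_2C\}$, take
$$q=1,\qquad S=\Big\lfloor\frac{d-1}k\Big\rfloor\ge\frac d{4k},\qquad\mu=\max\Big\{\frac{48\varepsilon}k,\sqrt{\frac{48\beta\varepsilon}k}\Big\}.$$
Since $k\beta\le R$, we have $k\mu\le\max\{48\varepsilon,\sqrt{48R\varepsilon}\}\le R/4$. Lemma C.1 gives
$$\sum_s\mathbb En_s\gtrsim\frac{dR^2}{\varepsilon\max\{\beta,\varepsilon/k\}}. \tag{3}$$
The largest allowed $k$ is at least $D/2$, and $\sum_sn_s\le\min\{T_{\rm data},NT_{\rm prompt}\}$. Hence $T_{\rm data}\gtrsim n_\star$ and $T_{\rm prompt}\gtrsim n_\star/N$.

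Now take $k=1$, finite $N$ and the weak oracle. Call a reward query a *blind hit* if it is made at an informative pair that has not yet been sampled. Before the first blind hit, every unseen label $y_x(a)$ is conditionally uniform on at least $X-T_{\rm data}-2$ values. So with probability $1-o(1)$, there is no blind hit and the received prompts are distinct.

On that event, $\sum_sn_s$ is at most $N$ times the number of sampling queries that return an informative response. Each sampling query does so with probability $2/C$. Since $\sum_sn_s\le T_{\rm data}$ always, we get
$$\sum_s\mathbb En_s\le 2NT_{\rm comp}/C+o(1).$$
Together with (3), this gives the second term of part 2.

**Large reward gaps on rare prompts.** Take $k=1$, $\mu=R/4$ and $q=768\varepsilon/R\le1/2$. Since $\min\{\mu,\mu^2/\beta\}\ge R/16$, Lemma C.1 applies. Each received prompt has type $s$ with probability $q/S$, so $\mathbb P(n_s\ge1)\le qT_{\rm prompt}/S$. With $S=d-1$, (2) gives $T_{\rm prompt}\gtrsim dR/\varepsilon$. This completes part 1.

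To bound $T_{\rm comp}$, fix $s$. Consider a *reference run* on the instance obtained by changing every prompt of type $s$ to type $0$. Condition on that modified instance and on the whole reference run. Each of its type-$0$ prompts has true type $s$ with probability
$$\frac{q/S}{1-q+q/S}\le\frac{2q}S,$$
and the labels $y_x(\pm1)$ of these prompts remain uniform.

Couple the true run to the reference run. They agree until some query of the reference run, executed on the true instance, samples or scores an informative pair of type $s$. Suppose a fixed sampling query at a type-$s$ prompt returns an informative response with probability at most $\bar p$. A union bound over the queries of the reference run gives
$$\mathbb P(n_s\ge1)\le\frac{2q}S\Big(\bar p\,T_{\rm comp}+\frac{2T_{\rm data}}X\Big).$$
Summing over $s$, using (2), and letting $X\to\infty$, we obtain
$$T_{\rm comp}\ge\frac{S}{8q\bar p}. \tag{4}$$
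For the weak oracle, take $\bar p=2/C$ and $S=d-1$. This completes part 2.

**The strong oracle.** Keep $k,\mu,q$, but change the features. Let $b=\lceil8\log C\rceil\ge6$ and $S=\lfloor(d-1)/(2b)\rfloor$. Since $d\ge21\log C\ge2b+1$, we have $S\gtrsim d/\log C$.

Add to the layout independent uniform vectors $u_{s,a}\in\{\pm b^{-1/2}\}^b$, for $s\in[S]$ and $a\in\{\pm1\}$. Use one leading coordinate and $2S$ blocks of length $b$. The feature of an informative pair $(x,y_x(a))$ has leading coordinate $-1/\sqrt2$, equals $u_{s(x),a}/\sqrt2$ in block $(s(x),a)$, and is zero elsewhere. Let
$$\Theta=\big\{(t,(\theta_{s,a})_{s,a}):\ 0\le t\le\sqrt2R,\ \ \|\theta_{s,a}\|\le2t\text{ for all }s,a\big\}.$$
This set is convex and contains $0$. Its elements have squared norm at most $2R^2(1+8S)\le2dR^2\le B^2$. The reward is realized by the point of $\Theta$ with $t=\sqrt2R$ and $\theta_{s,a}=\sqrt2\,(3R/2+\sigma_saR/4)\,u_{s,a}$.

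The reference run for type $s$ is independent of $u_{s,\pm1}$. For any fixed $\theta\in\Theta$, Hoeffding's inequality gives
$$\mathbb P(\langle\theta_{s,a},u_{s,a}\rangle>t)\le e^{-b/8}\le1/C .$$
If this event occurs for neither value of $a$, both informative responses have $\langle\theta,\phi\rangle\le0$. Their total probability under $\pi_\theta$ is then at most $2/C$. So (4) holds with $\bar p=4/C$, which proves part 3. ∎

## Appendix D. Proofs from Section 3

### D.1 Capped Softmax Policies

Fix a distribution $\nu$, restrict $\mathcal Y$ to its support, and let $g:\mathcal Y\to[-R,R]$. Define
$$\Phi_g(\pi)=\mathbb E_\pi g-\beta\,\mathrm{KL}(\pi\|\nu),\qquad a_g(\tau)=\mathbb E_\nu\min\{1,e^{(g-\tau)/\beta}\}.$$
The function $a_g$ is continuous and nonincreasing, equals $1$ at $-R$, and tends to $0$. For $M\ge1$, choose $\tau_M$ with $a_g(\tau_M)=1/M$, and define the distribution
$$\pi_g^M=M\nu\cdot\min\{1,e^{(g-\tau_M)/\beta}\}\le M\nu .$$
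It does not depend on the choice of $\tau_M$, because the integrand of $a_g$ is monotone in $\tau$. It is unchanged when a constant is added to $g$. Also $\pi^1_g=\nu$.

**Lemma D.1 (Constrained optimality).** *Every distribution $\pi\le M\nu$ satisfies*
$$\Phi_g(\pi_g^M)-\Phi_g(\pi)\ge\beta\,\mathrm{KL}(\pi\|\pi^M_g).$$
*Moreover, $\pi^M_g\le(M/C)\,\pi^C_g$ for $M\ge C$.*

**Proof.** We have $\beta\log(\pi^M_g/\nu)=\beta\log M+g-\tau_M-(g-\tau_M)_+$. Therefore
$$\Phi_g(\pi)=\tau_M-\beta\log M+\mathbb E_\pi(g-\tau_M)_+-\beta\,\mathrm{KL}(\pi\|\pi_g^M).$$
Wherever $g>\tau_M$, we have $\pi_g^M=M\nu\ge\pi$. This gives the first claim. The second follows from $\tau_M\ge\tau_C$. ∎

**Lemma D.2 (Guarantee for CappedSampler).** *The output law of Algorithm 2 is a mixture $\mathbb E_M[\pi_g^M]$, where $M\ge1$ is random and $\mathbb P(M\notin[C,4C])\le\varepsilon/(16R)$.*

**Proof.** Set $M=1/a_g(\hat\tau)$ if some trial accepts, and $M=1$ otherwise. Given $\hat\tau$ and whether a trial accepts, the output has law $\pi^M_g$.

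Let $\hat a$ be the empirical version of $a_g$ from Step 1. By (T2), $\hat a(\tau_C)>1/(2C)>\hat a(\tau_{4C})$ except with probability $e^{-G/(8C)}+e^{-G/(12C)}$. When these inequalities hold, monotonicity gives $a_g(\hat\tau)\in[1/(4C),1/C]$, and all trials fail with probability at most $e^{-G/(4C)}$. The total is at most $3e^{-G/(12C)}\le\varepsilon/(16R)$. ∎

### D.2 Regret Decomposition for Capped Softmax Policies

**Lemma D.3.** *Let $g,g^\star:\mathcal Y\to[-R,R]$ and $z=2(g-g^\star)/\gamma$. Put $\bar\pi=\pi^C_{g^\star}$ and $\Gamma_M=\Phi_{g^\star}(\bar\pi)-\Phi_{g^\star}(\pi^M_g)$. Then $\Gamma_M\le4R$ for all $M\ge1$. For $M\in[C,4C]$,*
$$\Gamma_M\le4\gamma\,\mathbb E_{\bar\pi}\psi(z)\qquad\text{if }\gamma=\beta, \tag{5}$$
*and for every $\gamma>0$,*
$$\Gamma_M\le2\gamma\,\mathbb E_{\bar\pi}\psi(z)+\frac\gamma2\Big(1+\min\big\{\log(4C)+\mathbb E_\nu e^z,\ \sup z_+\big\}\Big). \tag{6}$$

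**Proof.** By Lemma D.1,
$$\Phi_{g^\star}(\pi_g^M)\ge\Phi_g(\pi^M_g)-2R\ge\Phi_g(\nu)-2R\ge-3R .$$
Since $\Phi_{g^\star}(\bar\pi)\le R$, the first claim follows.

Now let $M\in[C,4C]$. Put $\pi_1=\pi^M_{g^\star}$, $\pi_2=\pi^M_g$ and $\Gamma=\Phi_{g^\star}(\pi_1)-\Phi_{g^\star}(\pi_2)$. Lemma D.1 gives
$$\Gamma_M\le\Gamma,\qquad\beta\,\mathrm{KL}(\pi_2\|\pi_1)\le\Gamma,\qquad\pi_1\le4\bar\pi,\qquad\Phi_g(\pi_1)\le\Phi_g(\pi_2).$$
The last inequality implies
$$\Gamma\le\tfrac\gamma2\,(\mathbb E_{\pi_2}z-\mathbb E_{\pi_1}z). \tag{7}$$
If $\gamma=\beta$, then (T1) and $\log t\le t-1$ give
$$2\Gamma\le\beta\,\mathrm{KL}(\pi_2\|\pi_1)+\beta\,\mathbb E_{\pi_1}[e^z-1-z]\le\Gamma+4\beta\,\mathbb E_{\bar\pi}\psi(z),$$
which proves (5).

For (6), the inequality $-z\le1+\psi(z)$ gives $-\mathbb E_{\pi_1}z\le1+4\mathbb E_{\bar\pi}\psi(z)$. Clearly $\mathbb E_{\pi_2}z\le\sup z_+$. Since $\pi_2\le4C\nu$, (T1) also gives $\mathbb E_{\pi_2}z\le\log(4C)+\mathbb E_\nu e^z$. Substitute these bounds into (7). ∎

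### D.3 From a Design to a Policy

We measure the quality of a design by its uncertainty on a fresh slate:
$$U(\Sigma)=\mathbb E_V\min\Big\{1,\max_{v\in V}\|v\|^2_{\Sigma^{-1}}\Big\}.$$
This function is nonincreasing in the positive semidefinite order.

**Lemma D.4 (Slates dominate covered policies).** *If $C_{\rm cov}(\pi)\le C$, then*
$$\mathbb E_{x\sim\rho,\ y\sim\pi(\cdot|x),\ y'\sim\pi_{\rm ref}(\cdot|x)}\min\{1,\|\varphi(x,y,y')\|^2_{\Sigma^{-1}}\}\le2U(\Sigma).$$

**Proof.** Fix $x$ and $y'=y_0$. Let $E\subseteq\mathcal Y$ have base probability $a$. The probability that some $y_i$ with $1\le i\le K$ lies in $E$ is at least
$$1-e^{-Ca}\ge\tfrac12\min\{1,Ca\}\ge\tfrac12\pi(E|x).$$
Apply this to the superlevel sets of $y\mapsto\min\{1,\|\varphi(x,y,y')\|^2_{\Sigma^{-1}}\}$. Then integrate over the level and over $(x,y')$. ∎

For the rest of this subsection, fix any finite list of sampled response pairs with relative features $v_t$, and run Steps 2–4 of Algorithm 1 on it. Probabilities refer to the reward noise, and $\|Z\|_L=(\mathbb E|Z|^L)^{1/L}$. Call $v=\varphi(x,y,y')$ *admissible* if $y$ and $y'$ lie in the support of $\pi_{\rm ref}(\cdot|x)$. For admissible $v$ we have $|\langle\theta^\star,v\rangle|\le R$. Define
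$$z(v)=\frac2\gamma\big(f(v)-\langle\theta^\star,v\rangle\big),\qquad H^2=\frac{\kappa}{LR^2}\|\hat\theta-\theta^\star\|_\Sigma^2 .$$

**Lemma D.5 (Moments of the score error).** *For every admissible $v$:*

1. $\|e^{z(v)}\|_L\le2$.
2. $\gamma\|\psi(z(v))\|_L\lesssim\Lambda\min\{1,\|v\|^2_{\Sigma^{-1}}\}$.
3. $z(v)\le H^2/2$ *surely, and* $\|H^2\|_L\lesssim d$.

**Proof.** Let $\xi_t=\hat r_t-\langle\theta^\star,v_t\rangle$. These variables are independent, and (T2) gives $\mathbb Ee^{s\xi_t}\le e^{s^2R^2/(4\kappa)}$. For any $v\in\mathbb R^d$,
$$\Delta(v):=\langle\hat\theta-\theta^\star,v\rangle=-\lambda v^\top\Sigma^{-1}\theta^\star+\sum_t(v^\top\Sigma^{-1}v_t)\,\xi_t .$$
The first term is at most $\sqrt\lambda B\|v\|_{\Sigma^{-1}}\le\omega(v)$ in absolute value. The squared coefficients in the second sum to at most $\|v\|^2_{\Sigma^{-1}}$. Hence, for all real $s$,
$$\|e^{s\Delta(v)}\|_L\le\exp\big(|s|\,\omega(v)+s^2\omega(v)^2/4\big). \tag{8}$$
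For $v\ne0$, put $\zeta(v)=|\Delta(v)|/\omega(v)$. Taking $s=\pm2/\omega(v)$ in (8) gives
$$\max\big\{\|\zeta(v)\|_L,\ \|\zeta(v)^2\|_L\big\}\le\|e^{2\zeta(v)}\|_L\le2e^3. \tag{9}$$

Since $z(0)=0$, fix an admissible $v\ne0$ and drop it from the notation. Put
$$u=\omega/\gamma,\qquad z_0=2\Delta/\gamma-2u-2u^2 .$$
The clipping interval contains $\langle\theta^\star,v\rangle$. Therefore $z$ lies between $0$ and $z_0$, and $|z|\le4R/\gamma$.

*Claim 1.* Taking $s=2/\gamma$ in (8) gives $\|e^{z_0}\|_L\le1$. Now use $e^z\le1+e^{z_0}$.

*Claim 2.* Recall that $\gamma\le R$. If $u\le1$, then $|z|\le u(2\zeta+4)$, so
$$\psi(z)\le\sum_{j\ge2}|z|^j/j!\le u^2e^{2\zeta+4}.$$
By (9), $\|\psi(z)\|_L\lesssim u^2=\min\{u^2,R/\gamma\}$.

If $u>1$, then
$$\psi(z)\le e^z+|z|\le e^z+\min\{u^2(2\zeta+4),\,4R/\gamma\}.$$
Here $\min\{u^2,R/\gamma\}\ge1$, so Claim 1 and (9) again give $\|\psi(z)\|_L\lesssim\min\{u^2,R/\gamma\}$. In both cases,
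$$\gamma\|\psi(z)\|_L\lesssim\min\{\omega^2/\gamma,R\}\le\Lambda\min\{1,\|v\|^2_{\Sigma^{-1}}\}.$$

*Claim 3.* Cauchy–Schwarz gives $\Delta\le H\omega$, so $z_0\le2Hu-2u^2\le H^2/2$. Finally, $H^2=\sum_{j\le d}\zeta(\Sigma^{1/2}e_j)^2$, so (9) gives $\|H^2\|_L\le2e^3d$. ∎

**Proposition D.6.** *There are absolute constants $c_0\le1\le c_1$ such that, for any fixed list of pairs, with probability at least $1-\delta/2$,*
$$\max_{\pi:\,C_{\rm cov}(\pi)\le C}J_\beta(\pi)-J_\beta(\hat\pi)\le\frac\varepsilon2+c_1\Lambda\,U(\Sigma).$$

**Proof.** Given $(x,y')$, set
$$\nu=\pi_{\rm ref}(\cdot|x),\qquad g=f(\varphi(x,\cdot,y')),\qquad g^\star=r^\star(x,\cdot)-r^\star(x,y').$$
The policy $\bar\pi(\cdot|x)=\pi^C_{g^\star}$ depends on neither $y'$ nor the data. By Lemma D.1, it attains the maximum in the statement. With $x\sim\rho$, $y'\sim\nu$ and $z=z(\varphi(x,y,y'))$, define
$$Q_1=\gamma\,\mathbb E_{x,y'}\mathbb E_{y\sim\bar\pi}\psi(z),\qquad Q_2=\mathbb E_{x,y'}\mathbb E_{y\sim\nu}e^z .$$
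Minkowski's inequality and Lemmas D.4 and D.5 give
$$\|Q_1\|_L\lesssim\Lambda U(\Sigma),\qquad\|Q_2\|_L\le2,\qquad\|H^2\|_L\lesssim d .$$
By Markov's inequality, $\mathbb P(Z>e\|Z\|_L)\le e^{-L}=\delta/8$. So with probability at least $1-3\delta/8$, we have $Q_1\lesssim\Lambda U(\Sigma)$, $Q_2\lesssim1$ and $H^2\lesssim d$. Work on this event.

Since $\Phi_{g^\star}$ is concave, Lemma D.2 and the bound $\Gamma_M\le4R$ give
$$J_\beta(\bar\pi)-J_\beta(\hat\pi)\le\mathbb E_{x,y',M}\,\Gamma_M\le\frac\varepsilon4+\mathbb E_{x,y',M}\big[\Gamma_M\mathbf 1\{C\le M\le4C\}\big].$$
The right-hand sides of (5) and (6) are nonnegative and do not depend on $M$. If $\gamma=\beta$, then (5) bounds the last term by $4Q_1$. Otherwise $\gamma=c_0\varepsilon/D$, and (6) bounds it by
$$2Q_1+\frac\gamma2\Big(1+\min\{\log(4C)+Q_2,\ H^2/2\}\Big)\le2Q_1+O(\gamma D).$$
None of the implied constants depends on $c_0$. We may therefore choose $c_0$ so that the term $O(\gamma D)=O(c_0\varepsilon)$ is at most $\varepsilon/4$. ∎

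### D.4 Proof of Theorem 3.1

Since $LR/\gamma\ge1$ and $\lfloor N/2\rfloor\ge N/3$, the parameter choices give
$$\kappa\Lambda\le\frac{2LR^2}\gamma,\qquad\Lambda\le R+\frac{3LR^2}{N\gamma},\qquad\frac{dR^2}{\gamma\varepsilon}\le\frac{n_\star}{c_0}. \tag{10}$$

**Quality of the design.** Let $Z_t=\min\{1,\|v_t\|^2_{\Sigma_{t-1}^{-1}}\}$. Given the earlier slates, $Z_t$ has mean $U(\Sigma_{t-1})$, and $U(\Sigma_{t-1})\ge U(\Sigma)$. Since $e^{-s}\le1-s/2$ on $[0,1]$, the process
$$\exp\sum_{i\le t}\big(U(\Sigma_{i-1})/2-Z_i\big)$$
is a supermartingale. By Markov's inequality and (T3), with probability at least $1-\delta/8$,
$$m\,U(\Sigma)\le2\sum_tZ_t+2L\le4d\log\Big(1+\frac{4m}{\lambda d}\Big)+2L .$$
Using (10), $m\le2c_2\Lambda(d\iota+L)/\varepsilon$ and $\gamma\ge c_0\varepsilon/d$, we get
$$\frac m{\lambda d}\le\frac{4c_2\,dLB^2(\iota+L)}{c_0\varepsilon^2}\le\frac{2c_2}{c_0}e^{3\iota}.$$
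As $\iota\ge1$, it follows that
$$\Lambda U(\Sigma)\le\varepsilon\cdot\frac{12+4\log(9c_2/c_0)}{c_2}\le\frac\varepsilon{2c_1}$$
for a large enough absolute constant $c_2$. The design does not depend on the rewards. We may therefore condition on it and apply Proposition D.6, which proves (1).

**Resources.** The algorithm uses $m$ prompts, $2\kappa m$ rewards and $(K+1)m$ samples, with $2\kappa\le N$ rewards per prompt. The claimed bounds follow from (10). Maintaining $\Sigma_t^{-1}$ by rank-one updates gives the running time. Each generation uses at most $2G+2$ samples. ∎

### D.5 Proof of Theorem 3.2

Let $\mathcal A(V)$ denote either $\{vv^\top:v\in V\}$ or its convex hull, with the same choice for all slates.

**Lemma D.7 (Batch design).** *Draw independent slates $V_1,\dots,V_m$. Suppose $A_t\in\mathcal A(V_t)$ are chosen so that $\Sigma=\lambda I+\sum_tA_t$ maximizes $\log\det\Sigma$ up to additive error $1/m$. Then $\mathbb E\,U(\Sigma)\le4d/m$.*

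**Proof.** Draw one more slate $V_{m+1}$. Let $F$ be the maximum determinant using all $m+1$ slates, attained at $\bar\Sigma=\lambda I+\sum_t\bar A_t$. Let $F_t\le F$ be the maximum when slate $t$ is omitted. Since $\det(I-A)\ge1-\operatorname{tr}A$ for $0\preceq A\preceq I$,
$$F_t/F\ge\det\big(I-\bar\Sigma^{-1/2}\bar A_t\bar\Sigma^{-1/2}\big)\ge1-\operatorname{tr}(\bar\Sigma^{-1}\bar A_t).$$
These traces sum to at most $d$. By exchangeability, $\mathbb E[1-F_{m+1}/F]\le d/(m+1)$.

Let $u=\max_{v\in V_{m+1}}\|v\|^2_{\Sigma^{-1}}$. Adding the maximizing vector to $\Sigma$ shows that
$$F\ge(1+u)\det\Sigma\ge(1+u)\,e^{-1/m}F_{m+1}.$$
Therefore
$$\min\{1,u\}\le\frac{2u}{1+u}\le2\Big(\frac1m+1-\frac{F_{m+1}}F\Big).$$
Taking expectations proves the lemma. ∎

**Proof of Theorem 3.2.** Take $m=\lceil64c_1\Lambda d/\varepsilon\rceil\ge d$. By Lemma D.7 and Markov's inequality, $c_1\Lambda U(\Sigma)\le\varepsilon/2$ with probability at least $7/8$. It remains to produce a list of pairs whose design matrix dominates $\Sigma$.

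For finite $N$, take $\mathcal A(V)=\{vv^\top:v\in V\}$ and maximize by exhaustive search. This selects one pair per prompt.

For $N=\infty$, take the convex hull. The design problem is then a concave maximization over a product of $m$ simplices. The ellipsoid method solves it to accuracy $1/m$ in time $\mathrm{poly}(d,m,K,\log(2/\lambda))$. Write the solution as $\sum_tA_t=\sum_ia_iv_iv_i^\top$, where the $v_i$ are slate vectors, $a_i\ge0$ and $\sum_ia_i=m$.

Apply (T4) to the vectors $w_i=\sqrt{a_i}\,(v_i,1)\in\mathbb R^{d+1}$. The upper-left block and the last diagonal entry give
$$\sum_is_ia_iv_iv_i^\top\succeq\sum_tA_t,\qquad\sum_is_ia_i\le9m .$$
List the pair behind $v_i$ exactly $\lceil s_ia_i\rceil$ times. This list has length at most $9m+4(d+1)\le17m$, and its design matrix dominates $\Sigma$.

In both cases, Proposition D.6 with $\delta=1/4$ and the monotonicity of $U$ give (1) with probability at least $3/4$. The algorithm uses $m$ prompts, $(K+1)m$ samples and at most $34\kappa m$ rewards. Since $L$ is now an absolute constant, (10) bounds these by $O(m_\star)$, $O(Cm_\star)$ and $O(n_\star)$. Finally, $\kappa\lesssim dR/\varepsilon$, which gives the stated running time for $N=\infty$. ∎
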